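\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}[condition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X_\theta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the role of short durations in the estimation of the jump activity index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the observation times determine the accuracy with which the jump activity index $\beta$ of a pure-jump semimartingale can be estimated, when the non-stable jumps have activity $(1-\theta)\beta>\beta/2$. For an arbitrary grid with ordered durations $d_{(i)}$ the minimax risk is $\min_i(d_{(i)}^\theta\vee i^{-1/2})$, up to a factor which is at most logarithmic in the shortest duration. Equidistant sampling has the exact rate $n^{-\theta}$ and is the worst possible scheme, whereas Poisson sampling has the exact rate $n^{-2\theta/(1+2\theta)}$. We also give confidence intervals that need no variance estimation, and we find the exact price of not knowing $\theta$.
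\end{abstract}

\section{Introduction}

The estimation of the jump activity index from high-frequency data has been studied intensively since \citet{AJ09}. If a semimartingale has no Brownian part and its small jumps resemble those of a $\beta$-stable process, then $\beta$ can be estimated from $n$ equidistant observations with an error of order $n^{-1/2}$, see \citet{T13,T15}. These results require the remaining jumps, which we call the residual, to have an activity $\beta'<\beta/2$. A more active residual may cause a bias which exceeds the sampling error. It can be estimated along with $\beta$ when it consists of finitely many stable-like components \citep{AJ12,M20}, but we will leave it unspecified.

Irregular observation times are usually treated as a complication, the aim being to retain what is known in the equidistant case. See Chapter 14 of \citet{JP12}, and \citet{JT18} for the activity index under noise. For pure-jump processes \citet{TV22} consider durations of the form $n^{-1}\phi_i\lambda$ with i.i.d.\ variables $\phi_i$, and for $\beta'<\beta/2$ they prove a central limit theorem with an error of larger order than $n^{-1/3}$. Short durations are an obstacle to their method. They assume negative moments of $\phi$, which rules out Poisson sampling, and in their simulations they bound the exponential distribution away from zero.

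In this paper we ask what those short durations are worth. Our model contains the processes
\begin{equation}\label{model}
X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_{s-}\,dL_s+Y_t
\end{equation}
of \citet{TV22}, and we write $\beta'=(1-\theta)\beta$ with $\theta\in(0,1/2)$. The answer is that the short durations alone determine the rate. If $\P(\phi\le x)$ is of order $x^a$ for small $x$, then the minimax risk is of the exact order
\begin{equation}\label{rate}
n^{-r},\qquad r=\frac{(1+a)\theta}{a+2\theta},
\end{equation}
compared with $n^{-\theta}$ for equidistant observations. One always has $r>\theta$, and the optimal rate is attained from a vanishing fraction of the data. Behind this is a non-asymptotic result for arbitrary grids. In particular, if all durations are at least $h$, then there are two processes whose indices differ by a multiple of $h^\theta$ and whose observations have exactly the same law. We are not aware of earlier results which show that irregular times improve the minimax rate for $\beta$.

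Our estimator keeps the differences of rescaled increments from \citet{TV22}. Instead of averaging over the durations, we solve for $\beta$ within small blocks and take the median, in the spirit of \citet{Th50}. That close pairs in a random design can improve a rate is known for variance estimation in regression \citep{SGWH20}, and \citet{K15} gives risk bounds for the jump measure of an irregularly sampled L\'evy process. The choice of the number of short durations resembles the choice of the number of extremes in tail index estimation \citep{HW84}. For the lower bounds we first use L\'evy processes whose exponents are close at low frequencies, as do \citet{B10} and \citet{JR14}. We then remove the remaining discrepancy by a state-dependent jump intensity which produces prescribed marginals, an idea from the local L\'evy models of \citet{CGMY04}.

Section \ref{sec:set} contains the assumptions, and Section \ref{sec:res} the estimator and the main results. Particular sampling schemes are compared in Section \ref{sec:ex}. The proofs are given in Section \ref{sec:proofs}.

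\section{Setting}\label{sec:set}

Fix $\theta\in(0,1/2)$, $K\ge2$ and $1<\underline\beta<\overline\beta<2$. Let $S$ be the symmetric stable process with $\E[e^{iuS_t}]=e^{-t|u|^\beta}$. We write $A_\beta|x|^{-1-\beta}$ for its L\'evy density, $\mathcal L_\beta$ for its generator and $p_t$ for the density of $S_t$. The supremum norm is denoted by $\|\cdot\|$.

The process $X$ is an It\^o semimartingale with respect to a filtration $(\F_t)_{t\ge0}$, with differential characteristics $(\gamma_t,0,F_t)$ for an odd truncation function $\kappa$. For $g\in C_b^2(\mathbb R)$ we set
\[
\mathcal A_tg(x)=\gamma_tg'(x)+\int\big(g(x+y)-g(x)-\kappa(y)g'(x)\big)F_t(dy).
\]

\begin{condition}\label{condX}
There are $\beta\in[\underline\beta,\overline\beta]$ and adapted c\`adl\`ag processes $\alpha$ and $c$ with $|\alpha|\le K$ and $K^{-1}\le c\le K$ such that the following holds.
\begin{itemize}
\item[(a)] For all bounded stopping times $T\le T'$,
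\[
\E\big[(\alpha_{T'}-\alpha_T)^2+(c_{T'}-c_T)^2\,\big|\,\F_T\big]+\big|\E[c_{T'}-c_T\,|\,\F_T]\big|\le K\,\E[T'-T\,|\,\F_T].
\]
\item[(b)] For almost all $(\omega,t)$, all $g\in C_b^2(\mathbb R)$ and all $\delta\in(0,1]$,
\[
\|\mathcal A_tg-\alpha_tg'-c_t\mathcal L_\beta g\|\le K\delta^{-(1-\theta)\beta}\big(\|g\|+\delta^2\|g''\|\big).
\]
\end{itemize}
We write $\X$ for the class of these processes.
\end{condition}

Part (a) holds if $\alpha$ and $c$ are It\^o semimartingales with bounded characteristics. Part (b) says that the residual has activity at most $(1-\theta)\beta$. It may vary arbitrarily in time.

\begin{remark}\label{remclass}
Let $0<\beta'\le(1-\theta)\beta$. There are two standard ways to verify (b).

(i) Let $\gamma=\alpha$, and let $F_t$ have the density $c_tA_\beta|x|^{-1-\beta}+q_t(x)$, where $q_t$ is even and $|q_t(x)|\le\eta|x|^{-1-\beta'}$. The left hand side of (b) is at most $\eta\int(2\|g\|\wedge x^2\|g''\|)|x|^{-1-\beta'}dx$. Splitting the integral at $|x|=\delta$ gives (b) with a constant $C_{\beta'}\eta$.

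(ii) After localisation, the model \eqref{model} of \citet{TV22} is the sum of a drift, of $\int\sigma_-\,dS$ (with $\sigma$ rescaled) and of a process which is the sum of its jumps. The jump intensity $\nu_t$ of the latter satisfies $\nu_t(|y|>x)\le Cx^{-\beta'}$ for $x\le1$, with $\beta'<1$. Take $c=|\sigma|^\beta$. Whether or not there are common jumps with $S$, the left hand side of (b) is at most $\int(2\|g\|\wedge|y|\|g'\|)\nu_t(dy)$, and (b) follows from $\delta\|g'\|\le2\|g\|+\delta^2\|g''\|$.
\end{remark}

We observe the times $0=\tau_0<\dots<\tau_N\le1$ and the values $X_{\tau_i}$. The durations are $d_i=\tau_i-\tau_{i-1}$, and $d_{(1)}\le\dots\le d_{(N)}$ are their ordered values. We first allow any deterministic grid, which by conditioning covers all times independent of $\F_\infty$. Afterwards we turn to the scheme of \citet{TV22}, with their negative moments replaced by a description of the lower tail.

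\begin{condition}\label{condT}
We have $\tau_{-1}=\tau_0=0$, $\tau_i=\tau_{i-1}+n^{-1}\phi_i\lambda_{\tau_{i-2}}$ and $N=\max\{i:\tau_i\le1\}$, where $\lambda$ is c\`adl\`ag with values in $[K^{-1},K]$. Furthermore:
\begin{itemize}
\item[(a)] The $\phi_i$ are i.i.d.\ copies of a positive variable $\phi$ with $\E[\phi]=1$ and $\E[\phi^2]\le K$. They are independent of $\F_\infty\vee\sigma(\lambda)$.
\item[(b)] For some $a>0$ and all $x\in(0,1]$ we have $K^{-1}x^a\le\P(\phi\le x)\le Kx^a$.
\item[(c)] One of the following holds.
\begin{itemize}
\item[(c1)] The process $\lambda$ is independent of $\F_\infty$.
\item[(c2)] The process $\lambda$ is adapted and satisfies the same bound as $\alpha$ in Condition \ref{condX}(a). On $(0,1]$, $\phi$ has a $C^1$ density $g_\phi$ with $|xg_\phi'(x)|\le Kg_\phi(x)$.
\end{itemize}
\end{itemize}
\end{condition}

Gamma and Weibull laws with mean one and shape parameter $a$ meet all requirements on $\phi$ for a suitable $K$. Poisson sampling corresponds to $a=1$.

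\section{Results}\label{sec:res}

In this section $C$ denotes constants which depend only on $\theta,K,\underline\beta,\overline\beta$ and, where it appears, $a$.

To construct the estimator, select $8m$ observation intervals. Unless stated otherwise these are the $8m$ shortest ones, with ties broken by time. Divide them in chronological order into $m$ blocks of eight. In the $j$th block let $x_1\le\dots\le x_8$ be the durations and $D_1,\dots,D_8$ the corresponding increments of $X$. With $y_1=x_3+x_4+x_5$ and $y_2=x_6+x_7+x_8$ we set
\[
U_j=\frac{D_1}{x_1}-\frac{D_2}{x_2},\qquad V_j=\frac{D_3+D_4+D_5}{y_1}-\frac{D_6+D_7+D_8}{y_2}
\]
and
\[
\Gamma_j(b)=\frac1b\log\frac{x_1^{1-b}+x_2^{1-b}}{y_1^{1-b}+y_2^{1-b}},\qquad b\in[1,2].
\]
If $X$ is a symmetric stable process with a constant drift, then the drift cancels in $U_j$ and $V_j$, the scale cancels in their ratio, and $\log|U_j/V_j|$ is symmetric about $\Gamma_j(\beta)$. Pooling three increments in $V_j$ ensures that $\Gamma_j$ is strictly increasing, whatever the durations are. We therefore define
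\[
b_j=\sup\big\{b\in[1,2]:|U_j|>e^{\Gamma_j(b)}|V_j|\big\},\qquad\sup\emptyset=1.
\]
Let $\widehat G_m$ be the empirical distribution function of $b_1,\dots,b_m$, and let $\hat b_m(y)=\inf\{b\in[1,2]:\widehat G_m(b)\ge y\}$ with $\inf\emptyset=2$. Our estimator and our confidence intervals are
\[
\hat\beta_m=\hat b_m(\tfrac12),\qquad J_m(y)=\big[\hat b_m(\tfrac12-y),\,\hat b_m(\tfrac12+y)\big).
\]

\begin{theorem}\label{thmupper}
(a) For every deterministic grid and $1\le m\le N/8$,
\[
\sup_{X\in\X}\E|\hat\beta_m-\beta|\le C\big(d_{(8m)}^\theta+m^{-1/2}\big).
\]
(b) Along any sequence of deterministic grids with $m\to\infty$ and $m\,d_{(8m)}^{2\theta}\to0$ we have, for every $z>0$ and uniformly in $X\in\X$,
\[
\P\Big(\beta\in J_m\Big(\frac z{2\sqrt m}\Big)\Big)\longrightarrow\P\big(|\mathcal N(0,1)|\le z\big).
\]
\end{theorem}

The estimator ignores all long durations, although there may be far more of them. The next result shows that little is lost in this way. Put
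\[
R=\min_{1\le i\le N}\big(d_{(i)}^\theta\vee i^{-1/2}\big),\qquad h_*=R^{1/\theta},\qquad\Lambda^2=1\vee R^2\sum_{i:\,d_i<h_*}\log^2\frac{eh_*}{d_i}.
\]
By the definition of $R$, the last sum has at most $R^{-2}$ terms. Thus $\Lambda$ measures the logarithmic spread of the shortest durations, and $1\le\Lambda\le\log(eh_*/d_{(1)})$.

\begin{theorem}\label{thmgrid}
For every deterministic grid the following holds.

(a) With the infimum taken over all estimators,
\[
\frac R{C\Lambda}\le\inf_{\hat\beta}\sup_{X\in\X}\E|\hat\beta-\beta|\le CR.
\]

(b) There are two processes in $\X$ whose indices differ by at least $C^{-1}d_{(1)}^\theta$ and for which $(X_{\tau_0},\dots,X_{\tau_N})$ has the same law.
\end{theorem}

The grid $\tau_i=i/N$ has $R=N^{-\theta}$ and $\Lambda=1$, while every grid has $d_{(\lceil N/2\rceil)}\le2/N$. This gives the following comparison.

\begin{corollary}\label{corequi}
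The minimax risk over $\X$ is of exact order $N^{-\theta}$ for the equidistant grid, and it is at most $CN^{-\theta}$ for any other grid with $N$ durations.
\end{corollary}

\begin{remark}
The bounds in Theorem \ref{thmgrid}(a) do not match when $\Lambda$ is large, and we do not determine the exact order in that case. Some such factor is needed. A single increment over an interval of length $d\to0$ yields a consistent estimator through $\log|X_d-X_0|/\log d\to1/\beta$, by Lemma \ref{lemsingle}, although $R=1$.
\end{remark}

Under Condition \ref{condT} the process $X$ cannot be tailored to the realised grid, so the lower bound of Theorem \ref{thmgrid} does not apply. Our main theorem on random times gives the exact rate nevertheless. Recall $r$ from \eqref{rate}.

\begin{theorem}\label{thmrandom}
Suppose that Condition \ref{condT} holds and that $n$ is large.

(a) Let $h=n^{-r/\theta}$ and $m=\lfloor n^{2r}/C_0\rfloor$, with $C_0$ from Lemma \ref{lemcount}. Compute $\hat\beta_m$ from the first $8m$ intervals of length at most $h$, and set it to $3/2$ if there are fewer in $[0,1]$. Then $\E|\hat\beta_m-\beta|\le Cn^{-r}$ for all $X\in\X$.

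(b) Under (c1) we have
\[
\inf_{\hat\beta}\sup_{X\in\X}\E|\hat\beta-\beta|\ge C^{-1}n^{-r},
\]
even if the supremum is restricted to symmetric L\'evy processes. This part does not use the lower bound in Condition \ref{condT}(b).
\end{theorem}

The best choice of $m$ depends on $\theta$. A data-driven choice is obtained by intersecting confidence intervals, the variant of Lepski's method due to \citet{GN97}. Let $y_m=2\sqrt{\log(N)/m}$, and let $\hat m$ be the largest $m\le N/8$ for which $J_1(y_1)\cap\dots\cap J_m(y_m)$ is non-empty. We denote by $\tilde\beta$ the left endpoint of this intersection for $m=\hat m$, with $\tilde\beta=3/2$ if $N<8$. No constant of the model enters this definition.

\begin{theorem}\label{thmadapt}
(a) For every $\theta\in(0,1/2)$ and every deterministic grid with $N\ge8$,
\[
\sup_{X\in\X}\E|\tilde\beta-\beta|\le C\min_{1\le m\le N/8}\Big(d_{(8m)}^\theta+\sqrt{\log(N)/m}\Big).
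\]
(b) Under Condition \ref{condT} with (c1), the maximal risk of $\tilde\beta$ over $\X$ is at most $Cn^{-r}(\log n)^{\theta/(a+2\theta)}$ for large $n$.

(c) In the setting of (b), suppose that an estimator has risk $O(n^{-s})$ at $X=S$, for some $s>r$ and some $\beta\in(\underline\beta,\overline\beta)$. Then its maximal risk over $\X$ is at least a positive multiple of $n^{-r}(\log n)^{\theta/(a+2\theta)}$ for large $n$.
\end{theorem}

Since $r$ is strictly increasing in $\theta$, no estimator attains the minimax rate for two values of $\theta$, and the logarithmic factor in (b) cannot be improved.

\section{Examples}\label{sec:ex}

Table \ref{tab} lists the optimal exponents for several schemes. For instance, the sum of two independent stable processes with indices $1.2$ and $0.9$ belongs to a class with $\theta=1/4$. Over this class the risk drops from $n^{-1/4}$ to $n^{-1/3}$ when equidistant times are replaced by Poisson times. For small $\theta$, Poisson sampling nearly doubles the exponent.

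\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$ & equidistant & $a=2$ & Poisson, $a=1$ & $a=1/2$\\ \hline
$0.10$ & $0.100$ & $0.136$ & $0.167$ & $0.214$\\
$0.25$ & $0.250$ & $0.300$ & $0.333$ & $0.375$\\
$0.40$ & $0.400$ & $0.429$ & $0.444$ & $0.462$\\ \hline
\end{tabular}
\caption{Minimax exponents from Corollary \ref{corequi} and Theorem \ref{thmrandom}.}\label{tab}
\end{table}

If $\phi$ is bounded away from zero, as in the simulations of \citet{TV22}, then the upper bound in Condition \ref{condT}(b) holds for every $a$ with a suitable constant. The processes used for Theorem \ref{thmrandom}(b) satisfy Condition \ref{condX} with $K=2$, so we may let $a\to\infty$ and find that no exponent above $\theta$ is possible. Truncating the exponential law at any positive level thus destroys the polynomial gain.

The gain does not require randomness. For $\tau_i=(i/n)^q$ with $q>1$ we have $d_i\asymp i^{q-1}n^{-q}$. Hence $R\asymp n^{-q\theta/(1+2\theta(q-1))}$, and $\Lambda$ is bounded because $\sum_{i\le I}\log^2(eI/i)=O(I)$. The choice $q=2$ is as good as Poisson sampling. Similarly, let $\theta<s<1/2$ and add to the equidistant grid $\lceil n^{2s}\rceil$ observations, each following a different grid point after a time $n^{-s/\theta}$. Then $R=n^{-s}$ and $\Lambda=1$ for large $n$, so $o(n)$ additional observations raise the exponent from $\theta$ to $s$.

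A residual with $\beta'\le\beta/2$ is covered with every $\theta<1/2$, which gives exponents arbitrarily close to $1/2$. All of our statements concern rates rather than efficient constants. They also rely on the absence of microstructure noise, which affects the shortest durations most.

\section{Proofs}\label{sec:proofs}

\subsection{Prerequisites on single increments}

We use the classical bounds
\begin{equation}\label{dens}
p_1(x)\ge C^{-1}(1+|x|)^{-1-\beta},\qquad|p_1^{(j)}(x)|\le C(1+|x|)^{-1-\beta-j},\quad j=0,1,2,
\end{equation}
which hold uniformly in $\beta\in[\underline\beta,\overline\beta]$, see Chapter 2 of \citet{Z86}. By scaling, $\partial_tp_t$ and $\partial_t^2p_t$ are bounded in $L^1$ for $t\in[K^{-1},K]$. Let $\Phi$ be the distribution function of $S_1$.

\begin{lemma}\label{lemsingle}
Let $X\in\X$, let $T$ be a bounded stopping time, and let $d\in(0,1]$ be $\F_T$-measurable. Then $Z=d^{-1/\beta}(X_{T+d}-X_T-\alpha_Td)$ satisfies
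\[
\sup_y\big|\P(Z\le y\,|\,\F_T)-\Phi(yc_T^{-1/\beta})\big|\le Cd^\theta.
\]
\end{lemma}

\begin{proof}
For $s\in[0,d]$ set $\omega_s=d-s+d^5$ and
\[
g(s,x)=\Phi\big((yd^{1/\beta}-x)(c_T\omega_s)^{-1/\beta}\big).
\]
Then $\partial_sg+c_T\mathcal L_\beta g=0$. By \eqref{dens} we have $|\partial_x^jg|\le C\omega_s^{-j/\beta}$ for $j\le2$, and $|\mathcal L_\beta g|=|\partial_sg|/c_T\le C\omega_s^{-1}$. We apply It\^o's formula to $g(s,X_{T+s}-X_T-\alpha_Ts)$. By Condition \ref{condX}(b) with $\delta=1\wedge\omega_s^{1/\beta}$, its drift is bounded in absolute value by
\[
C\big(\omega_s^{\theta-1}+|\alpha_{T+s}-\alpha_T|\,\omega_s^{-1/\beta}+|c_{T+s}-c_T|\,\omega_s^{-1}\big).
\]
Given $\F_T$, the local martingale part is therefore bounded and has mean zero. Condition \ref{condX}(a) and $\theta<1/2$ yield
\[
\big|\E[g(d,d^{1/\beta}Z)\,|\,\F_T]-g(0,0)\big|\le C\big(d^\theta+d^{1/2}\log(1+d^{-4})\big)\le Cd^\theta.
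\]
The conditional expectation equals $\P(Z+\xi\le y\,|\,\F_T)$, where $\xi=(c_Td^4)^{1/\beta}S_1$ with an independent $S_1$. Moreover, $g(0,0)=\Phi(yc_T^{-1/\beta})+O(d^4)$ uniformly in $y$. Since $\P(|\xi|>d\,|\,\F_T)\le Cd$ and $\Phi$ is Lipschitz, the claim follows on applying these bounds at $y\pm d$.
\end{proof}

\subsection{A decomposition of the empirical distribution function}

In this subsection the grid is deterministic and any $8m$ intervals of length at most $h\le1$ have been selected.

\begin{lemma}\label{lemmono}
We have $\Gamma_j'\ge1/10$ on $[1,2]$. In particular, for $b\in[1,2)$ we have $b_j>b$ if and only if $|U_j|>e^{\Gamma_j(b)}|V_j|$.
\end{lemma}

\begin{proof}
For $t_1,t_2>0$ put $\pi_i=t_i^{1-b}/(t_1^{1-b}+t_2^{1-b})$. Differentiation gives
\[
-b^2\frac{d}{db}\Big(\frac1b\log(t_1^{1-b}+t_2^{1-b})\Big)=\sum_{i=1}^2\pi_i\log\frac{t_i}{\pi_i}.
\]
The right hand side is at least $\log(t_1\wedge t_2)$, and by Jensen's inequality it is at most $\log(t_1+t_2)$. Hence $b^2\Gamma_j'(b)\ge\log(3x_2)-\log(2x_2)>2/5$.
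\end{proof}

Let $Q$ be the distribution function of $\log|S_1/S_1'|$, where $S_1'$ is an independent copy of $S_1$. Its density is even, and by \eqref{dens} it is bounded below on $[-1,1]$.

\begin{lemma}\label{lemblock}
Let $(T_l,T_l+t_l]$, $l=1,\dots,8$, be the intervals of block $j$ in chronological order. Put $T_9=T_8+t_8$ and $\ell_j=T_9-T_1$. Then, for $b\in[1,2)$,
\[
\big|\P(b_j\le b\,|\,\F_{T_1})-Q(\Gamma_j(b)-\Gamma_j(\beta))\big|\le C\big(h^\theta+h^{1-1/\beta}\ell_j^{1/2}+\ell_j\big).
\]
\end{lemma}

\begin{proof}
Let $Z_l=t_l^{-1/\beta}(X_{T_l+t_l}-X_{T_l}-\alpha_{T_1}t_l)$. As a constant drift cancels, $U_j$ and $V_j$ are linear forms in $Z_1,\dots,Z_8$. By Lemma \ref{lemmono}, the indicator of $\{b_j>b\}$ is $f(Z_1,\dots,Z_8)$, where $f$ is the indicator of the set on which a certain quadratic form is positive. In each single variable, $f$ is thus the indicator of a union of at most two intervals. For $c\in[K^{-1},K]$ define
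\[
f_l(z_1,\dots,z_l;c)=\int f(z_1,\dots,z_8)\prod_{i>l}p_c(z_i)\,dz_i.
\]
These functions have bounded first and second derivatives in $c$. We have $f_8=f$, and stability gives $f_0(c)=1-Q(\Gamma_j(b)-\Gamma_j(\beta))$ for every $c$.

It therefore suffices to pass from $f_l(Z_1,\dots,Z_l;c_{T_{l+1}})$ to $f_{l-1}(Z_1,\dots,Z_{l-1};c_{T_l})$ under $\E[\,\cdot\,|\,\F_{T_1}]$, with an error of the stated order. This takes three steps.

First we replace $c_{T_{l+1}}$ by $c_{T_l+t_l}$. A second order Taylor expansion, conditioning on $\F_{T_l+t_l}$ and Condition \ref{condX}(a) bound the error by $C\ell_j$. Next we replace $c_{T_l+t_l}$ by $c_{T_l}$, at a cost of $Ch^{1/2}\le Ch^\theta$. Finally we condition on $\F_{T_l}$ and replace the law of $Z_l$ by the density $p_{c_{T_l}}$. As a function of $z_l$, $f_l$ is a mixture of indicators of at most two intervals. By Lemma \ref{lemsingle} the error is therefore at most $C(h^\theta+h^{1-1/\beta}|\alpha_{T_l}-\alpha_{T_1}|)$, and Condition \ref{condX}(a) completes the proof.
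\end{proof}

Put $G_m(b)=m^{-1}\sum_jQ(\Gamma_j(b)-\Gamma_j(\beta))$. By Lemma \ref{lemmono} there is a constant $C_1$ with
\begin{equation}\label{slope}
G_m(\beta)=\tfrac12,\qquad\operatorname{sign}(b-\beta)\big(G_m(b)-\tfrac12\big)\ge|b-\beta|/C_1.
\end{equation}
Let $M_m(b)$ be the average of the variables $\mathbf 1_{\{b_j\le b\}}$, each centred at its conditional mean at the start of its block. Since $\sum_j\ell_j\le1$ and hence $\sum_j\ell_j^{1/2}\le m^{1/2}$, Lemma \ref{lemblock} gives
\begin{equation}\label{decomp}
\big|\widehat G_m(b)-G_m(b)-M_m(b)\big|\le\delta_m,\qquad b\in[1,2),
\end{equation}
where $\delta_m=C_2(h^\theta+h^{1-1/\beta}m^{-1/2}+m^{-1})$. The Azuma--Hoeffding inequality shows
\begin{equation}\label{azuma}
\P(|M_m(b)|\ge x)\le2e^{-2mx^2}.
\end{equation}

\begin{lemma}\label{lemquant}
Suppose that \eqref{slope}--\eqref{azuma} hold, where $G_m$ and $\delta_m$ may be random. Then for $x>0$ and $y\in\mathbb R$,
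\[
\P\Big(|\hat b_m(\tfrac12+y)-\beta|>x,\ \delta_m+|y|\le\frac x{2C_1}\Big)\le4\exp\Big(-\frac{mx^2}{2C_1^2}\Big).
\]
In particular, $\E|\hat\beta_m-\beta|\le C(\E[\delta_m]+m^{-1/2})$.
\end{lemma}

\begin{proof}
If $\hat b_m(\frac12+y)>\beta+x$, then $\beta+x<2$ and $\widehat G_m(\beta+x)<\frac12+y$. By \eqref{slope} and \eqref{decomp} this forces $|M_m(\beta+x)|\ge x/C_1-\delta_m-|y|$. Deviations to the left are treated in the same way, and \eqref{azuma} gives the first claim. The second follows by taking $y=0$ and integrating over $x$.
\end{proof}

\subsection{Construction of the alternatives}\label{sec:alt}

Fix $\beta\in(\underline\beta,\overline\beta)$ and an even integer $k\ge6$. Constants in this subsection may depend on both. Let $h\in(0,1]$ and $0<\eps\le\eps_0h^\theta$, where $\eps_0$ is a sufficiently small constant.

Define $v(y)=y^{-\eps}-1$ for $0<y<1$ and $v(y)=0$ for $y>2$. On $[1,2]$ let $v$ be the linear combination of $y^2,y^4,\dots,y^{k-2}$ for which
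\begin{equation}\label{moments}
\int_0^2y^jv(y)y^{-1-\beta}dy=0,\qquad j=2,4,\dots,k-2.
\end{equation}
This linear system has an invertible Gram matrix which does not depend on $\eps$, and its right hand side is $O(\eps)$. Thus $|v|+|v'|\le C\eps$ on $[1,2]$, and $v\ge-1/2$ everywhere. Let $X^1$ be the symmetric pure-jump L\'evy process with L\'evy density
\[
A_\beta|x|^{-1-\beta}\big(1+v(h^{-1/\beta}|x|)\big).
\]

\begin{lemma}\label{lemmember}
The process $X^1$ satisfies Condition \ref{condX} with index $\beta+\eps$ and $K=2$.
\end{lemma}

\begin{proof}
For $|x|<h^{1/\beta}$ the density equals $cA_{\beta+\eps}|x|^{-1-\beta-\eps}$ with $c=h^{\eps/\beta}A_\beta/A_{\beta+\eps}$. As $\eps\log(e/h)\le C\eps_0$, we have $c\in[1/2,2]$. For $|x|\ge h^{1/\beta}$ the two densities differ by at most
\[
C\eps\log(eh^{-1/\beta}|x|)\,|x|^{-1-\beta}\le C\eps h^{-\theta}|x|^{-1-(1-\theta)\beta}\le C\eps_0|x|^{-1-(1-\theta)\beta}.
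\]
Remark \ref{remclass}(i) applies with $\alpha=0$.
\end{proof}

For $z=d/h$, the variable $d^{-1/\beta}X^1_d$ has the characteristic function $\exp(-|u|^\beta-\Psi_z(u))$, where
\[
\Psi_z(u)=z\,\psi(uz^{-1/\beta}),\qquad\psi(u)=2A_\beta\int_0^2(1-\cos uy)\,v(y)y^{-1-\beta}dy.
\]
From $v\ge-1/2$ we get
\begin{equation}\label{psilow}
\Psi_z(u)\ge-|u|^\beta/2.
\end{equation}
By \eqref{moments} the derivatives of $\psi$ of order less than $k$ vanish at zero, and $\|\psi^{(k)}\|\le C\eps$. Hence
\begin{equation}\label{psilong}
|\Psi_z^{(j)}(u)|\le C\eps z^{1-k/\beta}|u|^{k-j},\qquad0\le j\le k.
\end{equation}
We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and introduce the decreasing function
\[
w(z)=\log(e/z)\quad\text{for }z\le1,\qquad w(z)=z^{1-k/\beta}\quad\text{for }z>1.
\]

\begin{lemma}\label{lemhell}
Let $B=\eps w(d/h)$. If $B\le1$, then the $\chi^2$-divergence of the law of $X_d^1$ from that of $S_d$ is at most $CB^2$. For any value of $B$, these laws satisfy $H^2\le CB^2$.
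\end{lemma}

\begin{proof}
As $H^2\le\chi^2\wedge2$, we may assume $B\le1$. We first show
\begin{equation}\label{psiboth}
|\Psi_z^{(j)}(u)|\le CB|u|^{\beta-j}(1+|u|)^k,\qquad j=0,1,2.
\end{equation}
For $z>1$ this follows from \eqref{psilong}. For $z\le1$ write $\psi''(u)=\int_0^2\cos(uy)\varrho(y)dy$ with $\varrho(y)=2A_\beta v(y)y^{1-\beta}$. On $(0,1)$ the function $\varrho$ is positive, decreasing and at most $C\eps y^{1-\beta-\eps}\log(1/y)$. Let $u\ge1$. The integral over $(0,1/u)$ is bounded by $C\eps u^{\beta+\eps-2}\log(eu)$. The integral over $(1/u,1)$ is bounded by $2\varrho(1/u)/u$ by the second mean value theorem, and the one over $(1,2)$ by $C\eps/u$ by partial integration. Together with $\|\psi''\|\le C\eps$, this proves the case $j=2$ of
\[
|\psi^{(j)}(u)|\le C\eps|u|^{\beta-j}(1+|u|)^\eps\log(e+|u|).
\]
The cases $j=0,1$ follow by integration, as $\beta>1$. Since $B\le1$ implies $z^{-\eps/\beta}\le e$, we obtain \eqref{psiboth}.

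Now let $f(u)=e^{-|u|^\beta}(e^{-\Psi_z(u)}-1)$. This function has an absolutely continuous derivative, and \eqref{psilow} and \eqref{psiboth} give
\[
|f(u)|+|f'(u)|+|f''(u)|\le CB|u|^{\beta-2}(1+|u|)^Ce^{-|u|^\beta/2}.
\]
The right hand side is integrable. By Fourier inversion, the density of $d^{-1/\beta}X^1_d$ differs from $p_1(x)$ by at most $CB(1+|x|)^{-2}$. By \eqref{dens} and $\beta<2$ we conclude that $\chi^2\le CB^2\int(1+|x|)^{\beta-3}dx\le CB^2$.
\end{proof}

The next lemma shows that a process with index $\beta$ can reproduce the increment of $X^1$ over a long interval exactly.

\begin{lemma}\label{lemmimic}
Let $d\ge h$. There is a process on $[0,d]$ which starts at zero, satisfies Condition \ref{condX} with index $\beta$, $\alpha=0$, $c=1$ and $K=2$, and has the law of $X^1_d$ at time $d$.
\end{lemma}

\begin{proof}
We first work on $[0,1]$, with $z=d/h\ge1$. For $s\in[1/2,1]$ define real functions $\mu_s$ and $\zeta_s$ through their Fourier transforms
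\[
\widehat\mu_s(u)=\exp\big(-s|u|^\beta-(2s-1)\Psi_z(u)\big),\qquad\widehat\zeta_s(u)=2\Psi_z(u)\frac{1+u^2}{u^2}\,\widehat\mu_s(u).
\]
By \eqref{psilow} we have $\widehat\mu_s(u)\le e^{-|u|^\beta/2}$. By \eqref{psilong} and $k\ge6$, both $\Psi_z(u)$ and $\Psi_z(u)/u^2$ vanish to order at least four at zero, which absorbs the singularities in the derivatives of $|u|^\beta$. Hence $\widehat\mu_s-\widehat p_s$ and $\widehat\zeta_s$ are $C^3$, and their derivatives of order at most three have $L^1$-norm at most $C\eps$. Fourier inversion and \eqref{dens} yield
\[
|\mu_s(x)-p_s(x)|+|\zeta_s(x)|\le C\eps(1+|x|)^{-3}\le C\eps\,p_s(x).
\]
So $\mu_s\ge p_s/2$ is a probability density, and $\rho_s=\zeta_s/\mu_s$ satisfies $\|\rho_s\|\le\rho_*$ for some $\rho_*\le C\eps$. Set $\rho_s=0$ for $s<1/2$.

Let $\Upsilon(y)=e^{-|y|}/2$, and let $W$ be a process starting at zero with symmetric jumps, whose jump density at time $s$ is
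\[
A_\beta|y|^{-1-\beta}+\rho_s(W_{s-})\Upsilon(y).
\]
To construct it, take the L\'evy process with L\'evy density $A_\beta|y|^{-1-\beta}-\rho_*\Upsilon(y)$, which is nonnegative for small $\eps_0$. Then add jumps with density $\Upsilon$ at the rate $\rho_*+\rho_s(W_{s-})\in[0,2\rho_*]$ by thinning an independent Poisson process.

As $1-\widehat\Upsilon(u)=u^2/(1+u^2)$, It\^o's formula shows that the law $\nu_s$ of $W_s$ satisfies, in integrated form,
\[
\partial_s\widehat\nu_s(u)=-|u|^\beta\widehat\nu_s(u)-\frac{u^2}{1+u^2}\,\widehat{\rho_s\nu_s}(u).
\]
By construction $\mu_s$ solves the same equation on $[1/2,1]$, and $\nu_{1/2}=\mu_{1/2}=p_{1/2}$. With $\delta_0$ the Dirac measure, variation of constants gives
\[
\nu_s-\mu_s=\int_{1/2}^sp_{s-t}*(\Upsilon-\delta_0)*\big(\rho_t(\nu_t-\mu_t)\big)\,dt.
\]
Gronwall's lemma for the total variation norm now shows $\nu_s=\mu_s$. In particular, $W_1$ has the law of $d^{-1/\beta}X^1_d$.

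The required process is $t\mapsto d^{1/\beta}W_{t/d}$. Its jump density differs from $A_\beta|x|^{-1-\beta}$ by an even function bounded by
\[
C\eps d^{-1-1/\beta}\Upsilon(d^{-1/\beta}x)\le C\eps d^{-\theta}|x|^{-1-(1-\theta)\beta}\le C\eps_0|x|^{-1-(1-\theta)\beta},
\]
so Remark \ref{remclass}(i) applies.
\end{proof}

\subsection{Counting short durations}

\begin{lemma}\label{lemcount}
Suppose that Condition \ref{condT} holds. Let $h\le1/n$ and $M=n(nh)^a$.
\begin{itemize}
\item[(a)] There is a constant $C_0$ such that, if $m=\lfloor M/C_0\rfloor\ge1$, then with probability at least $1-C/m$ at least $8m$ of the durations $d_1,\dots,d_N$ are at most $h$.
\item[(b)] We have $\P(N>2Kn)\le C/n$. If $k\ge a+2$ and $n$ is large, then the event
\[
E=\Big\{\sum_{i\le N}w(d_i/h)^2\le CM,\ \ d_i\ge n^{-1-2/a}\text{ for all }i\le N\Big\}
\]
has probability at least $1/2$. This part does not use the lower bound in Condition \ref{condT}(b).
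\end{itemize}
\end{lemma}

\begin{proof}
We have $\phi_i/(Kn)\le d_i\le K\phi_i/n$. By Chebyshev's inequality, $\lfloor n/(2K)\rfloor\le N\le2Kn$ outside an event of probability at most $C/n$. The number of $i\le n/(2K)$ with $\phi_i\le nh/K$ is binomial, and its mean is at least $16m$ if $C_0$ is large. Chebyshev's inequality and $m\le n$ give (a).

For (b), note that $\P(d_i\le zh)\le C(nhz)^a$ for all $z>0$. Therefore
\[
\E[w(d_i/h)^2]\le C(nh)^a\int_0^\infty z^a|(w^2)'(z)|\,dz,
\]
and the integral is finite because $2k/\beta-2>a$. Also, $\P(d_i<n^{-1-2/a})\le Cn^{-2}$. We sum both bounds over $i\le2Kn$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of the main theorems}

We use Le Cam's two-point bound in the following form. If two processes have indices $\eps$ apart and the laws of their observations satisfy $H\le1/2$, then the two risks of any estimator sum to at least $\eps/2$. Recall also that $H^2$ is subadditive for product measures. Except in Theorem \ref{thmadapt}(c), the index $\beta$ in Section \ref{sec:alt} is taken to be $(\underline\beta+\overline\beta)/2$.

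\subsubsection{Proof of Theorem \ref{thmupper}}

Part (a) is Lemma \ref{lemquant} with $h=d_{(8m)}$. For (b), the definition of the quantiles gives
\begin{equation}\label{cover}
\beta\in J_m(y)\iff-y\le\widehat G_m(\beta)-\tfrac12<y.
\end{equation}
The assumptions imply $\sqrt m\,\delta_m\to0$, so $\sqrt m(\widehat G_m(\beta)-\frac12)=\sqrt mM_m(\beta)+o(1)$ by \eqref{decomp}. The summands of $M_m(\beta)$ are bounded martingale differences, and by Lemma \ref{lemblock} the average of their conditional variances is $1/4+O(\delta_m)$. The martingale central limit theorem gives $\sqrt mM_m(\beta)\to\mathcal N(0,1/4)$ in law. This holds along every sequence of processes in $\X$, which proves the uniform statement.\qed

\subsubsection{Proof of Theorem \ref{thmgrid}}

Let $i$ attain the minimum in the definition of $R$. If $i\ge8$, the upper bound follows from Theorem \ref{thmupper}(a) with $m=\lfloor i/8\rfloor$. Otherwise $R\ge8^{-1/2}$ and there is nothing to prove.

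Given $h$ and $\eps$, and with $k=6$, we build a process $X^0$ from independent pieces. On each observation interval with $d_i\ge h$ we use the process from Lemma \ref{lemmimic}, and elsewhere we use $S$. Then $X^0\in\X$ has index $\beta$, while $X^1\in\X$ has index $\beta+\eps$. For both processes the observed increments are independent, and their laws agree whenever $d_i\ge h$. The choice $h=d_{(1)}$ and $\eps=\eps_0h^\theta$ proves (b).

For the lower bound in (a), take $h=h_*$ and $\eps=\eps_1R/\Lambda$ with a constant $\eps_1\le\eps_0$. By Lemma \ref{lemhell}, the laws of the observations satisfy
\[
H^2\le C\eps^2\sum_{i:\,d_i<h_*}\log^2(eh_*/d_i)\le C\eps_1^2.
\]
This is at most $1/4$ for small $\eps_1$, and the two-point bound applies.\qed

\subsubsection{Proof of Theorem \ref{thmrandom}}

For $h=n^{-r/\theta}$ we have $nh\to0$ and $M=n(nh)^a=h^{-2\theta}=n^{2r}$.

We begin with (b). Choose $k\ge6\vee(a+2)$ and $\eps=\eps_1h^\theta$, and compare $S$ with $X^1$. Neither process depends on the grid. For any grid in the event $E$ of Lemma \ref{lemcount}, Lemma \ref{lemhell} gives $H^2\le C\eps^2M=C\eps_1^2$. For small $\eps_1$ the two conditional risks thus sum to at least $\eps/2$ on $E$, and $\P(E)\ge1/2$.

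For (a), the event that too few intervals are available has probability at most $C/m$ and contributes no more than this to the risk. Under (c1) we condition on the grid, and Lemma \ref{lemquant} gives the bound $C(h^\theta+m^{-1/2})\le Cn^{-r}$.

It remains to treat (c2). We analyse the median computed from the first $8m$ intervals of length at most $h$ on $[0,\infty)$. Let $i_1<i_2<\dots$ be their indices, and put $T_l=\tau_{i_l-1}$ and $T_l'=\tau_{i_l-2}$. These are stopping times for $\overline\F_t=\F_t\vee\sigma(\phi_1,\phi_2,\dots)$, because $d_i$ is $\overline\F_{\tau_{i-2}}$-measurable. For $l\le8m$ they are bounded by $T^*=Kn^{-1}\sum_{i\le I}\phi_i$, where $I$ is the index at which $\phi_i\le nh/K$ occurs for the $8m$th time. By Wald's identity,
\begin{equation}\label{wald}
\E[T^*]=\frac{8mK}{n\,\P(\phi\le nh/K)}\le C.
\end{equation}
Conditioning on the $\phi_i$, which are independent of $\F_\infty$, shows that Lemma \ref{lemsingle} and the moment bounds for $\alpha$, $c$ and $\lambda$ apply at these stopping times in the filtration $(\overline\F_t)$.

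Let $\mathcal H_l\subset\overline\F_{T_l}$ be generated by $i_l$, by the $\phi_i$ with $i<i_l$, and by $X,\alpha,c,\lambda$ stopped at $T_l$. These $\sigma$-fields increase in $l$. On $\{i_l=i\}$, the only information on $\phi_i$ which $\mathcal H_l$ contains is that $d_i\le h$. Given $\mathcal H_l$, the duration $d_{i_l}$ therefore has the law $\Pi(\lambda_{T_l'})$, where $\Pi(\lambda)$ has a density proportional to $g_\phi(nx/\lambda)$ on $(0,h]$. By (c2) the logarithm of this density is Lipschitz in $\lambda\in[K^{-1},K]$, uniformly in $x$ and in large $n$. Hence $\Pi(\lambda)$ is Lipschitz in total variation.

We now repeat the replacement argument of Lemma \ref{lemblock}, written for the first block. Regard $\mathbf 1_{\{b_1>b\}}$ as a function of the eight pairs $(d_{i_l},Z_l)$. For $l=8,\dots,1$ we first condition on $\overline\F_{T_l}$ and replace the law of $Z_l$ by the density $p_{c_{T_1}}$, using Lemma \ref{lemsingle}. We then condition on $\mathcal H_l$ and replace the law of $d_{i_l}$ by $\Pi(\lambda_{T_1'})$. Uniformly in $b$, the total error is at most
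\[
C\sum_{l=1}^8\E\big[h^\theta+|\alpha_{T_l}-\alpha_{T_1}|+|c_{T_l}-c_{T_1}|+|\lambda_{T_l'}-\lambda_{T_1'}|\,\big|\,\mathcal H_1\big].
\]
Up to this error, $\P(b_1\le b\,|\,\mathcal H_1)$ is an average of $Q(\Gamma_1(b)-\Gamma_1(\beta))$ over the eight durations. Such an average satisfies \eqref{slope}, as Lemma \ref{lemmono} holds for all durations. The same argument applies to block $j$, with $\mathcal H_{8j-7}$ in place of $\mathcal H_1$. Thus \eqref{slope}--\eqref{azuma} hold, with $\delta_m$ the average of the errors over the blocks. The moment bounds, the Cauchy--Schwarz inequality and \eqref{wald} give
\[
\E[\delta_m]\le C\big(h^\theta+(\E[T^*]/m)^{1/2}\big)\le Cn^{-r},
\]
and Lemma \ref{lemquant} completes the proof.\qed

\subsubsection{Proof of Theorem \ref{thmadapt}}

For (a) we may assume that $N$ is so large that $2C_2m^{-1/2}\le y_m/4$ for all $m$. Let $m_*$ be the largest $m\le N/8$ with $C_2d_{(8m)}^\theta\le y_m/4$. If there is none, the asserted bound exceeds a positive constant and is trivial. Otherwise $\delta_m\le y_m/2$ for all $m\le m_*$, and \eqref{decomp}, \eqref{azuma} and \eqref{cover} give $\P(\beta\notin J_m(y_m))\le2N^{-2}$ for these $m$. With probability at least $1-2/N$ we therefore have $\hat m\ge m_*$ and $\tilde\beta\in J_{m_*}(y_{m_*})$.

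By Lemma \ref{lemquant}, both endpoints of this interval are within $3C_1y_{m_*}$ of $\beta$, except with probability at most $8/N$. Hence the risk is at most $Cy_{m_*}$. For $m\le m_*$ we have $y_{m_*}\le y_m$, and for $m>m_*$ we have $y_{m_*}\le2y_{m_*+1}\le8C_2d_{(8m)}^\theta$. This proves (a).

For (b) and (c) let $h=(n^{-1-a}\log n)^{1/(a+2\theta)}$. Then $nh\to0$, $h^\theta=n^{-r}(\log n)^{\theta/(a+2\theta)}$ and $M=h^{-2\theta}\log n$. Part (b) follows from (a) and Lemma \ref{lemcount} by conditioning on the grid.

For (c), take $k\ge6\vee(a+2)$ and $\eps=\eps_1h^\theta$. Let $\P_0$ and $\P_1$ be the laws of the data for $S$ and $X^1$. On the event $E$ of Lemma \ref{lemcount} we have $\eps w(d_i/h)\le1$ for all $i\le N$ once $n$ is large. Lemma \ref{lemhell} then gives
\[
\E_0\big[(d\P_1/d\P_0)^2\mathbf 1_E\big]\le\exp(C\eps^2M)=n^{C\eps_1^2}.
\]
Let $A$ be the event that the estimator differs from $\beta$ by at least $\eps/2$. By assumption, $\P_0(A)=O(n^{r-s})$. If $C\eps_1^2<s-r$, the Cauchy--Schwarz inequality yields $\P_1(A\cap E)\to0$, as in the constrained risk inequality of \citet{BL96}. Outside $A$ the estimator differs from $\beta+\eps$ by at least $\eps/2$. Since $\P_1(E)\ge1/2$, its risk at $X^1$ is at least $(1/4-o(1))\eps$.\qed

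\begin{thebibliography}{99}

\bibitem[A\"it-Sahalia and Jacod(2009)]{AJ09}
A\"it-Sahalia, Y. and J. Jacod (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} 37, 2202--2244.

\bibitem[A\"it-Sahalia and Jacod(2012)]{AJ12}
A\"it-Sahalia, Y. and J. Jacod (2012). Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} 40, 1430--1464.

\bibitem[Belomestny(2010)]{B10}
Belomestny, D. (2010). Spectral estimation of the fractional order of a L\'evy process. \emph{Ann. Statist.} 38, 317--351.

\bibitem[Brown and Low(1996)]{BL96}
Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

\bibitem[Carr et al.(2004)]{CGMY04}
Carr, P., H. Geman, D. B. Madan and M. Yor (2004). From local volatility to local L\'evy models. \emph{Quant. Finance} 4, 581--588.

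\bibitem[Goldenshluger and Nemirovski(1997)]{GN97}
Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.

\bibitem[Hall and Welsh(1984)]{HW84}
Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

\bibitem[Jacod and Protter(2012)]{JP12}
Jacod, J. and P. Protter (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Jacod and Rei\ss(2014)]{JR14}
Jacod, J. and M. Rei\ss{} (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.

\bibitem[Jacod and Todorov(2018)]{JT18}
Jacod, J. and V. Todorov (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. \emph{Ann. Appl. Probab.} 28, 511--576.

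\bibitem[Kappus(2015)]{K15}
Kappus, J. (2015). Nonparametric estimation for irregularly sampled L\'evy processes. arXiv:1511.05780.

\bibitem[Mies(2020)]{M20}
Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14, 4165--4206.

\bibitem[Shen et al.(2020)]{SGWH20}
Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

\bibitem[Theil(1950)]{Th50}
Theil, H. (1950). A rank-invariant method of linear and polynomial regression analysis, I. \emph{Proc. Kon. Ned. Akad. Wetensch.} 53, 386--392.

\bibitem[Theopold and Vetter(2022)]{TV22}
Theopold, A. and M. Vetter (2022). On the estimation of the jump activity index in the case of random observation times. arXiv:2206.11593.

\bibitem[Todorov(2013)]{T13}
Todorov, V. (2013). Power variation from second order differences for pure jump semimartingales. \emph{Stochastic Process. Appl.} 123, 2829--2850.

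\bibitem[Todorov(2015)]{T15}
Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. \emph{Ann. Statist.} 43, 1831--1864.

\bibitem[Zolotarev(1986)]{Z86}
Zolotarev, V. M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.

\end{thebibliography}

\end{document}
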